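\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ddt}{\tfrac{\mathrm d}{\mathrm dt}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}

\title{\bf Model-free control barrier functions under actuator lag}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The model-free control barrier function design of Lanza et al.\ lets an
optimizer choose the gain of a funnel controller freely from an interval.
Every choice is safe for all systems of relative degree one with positive
definite input matrix and stable internal dynamics. We ask how much of this
freedom remains if the input passes through an unknown first-order lag.

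For a constant input matrix and a common lag in all channels, we answer this
question exactly. All gains with a prescribed modulus of continuity, taken from
a logarithmic scale, yield global safe solutions for all drifts, references,
funnels and initial values if and only if the input matrix is symmetric and the
modulus passes an explicit integral test. For the modulus
$(\log(1/s))^{-\theta}$, the test reads $\theta\ge1/2$. The size of the lag
plays no role. If either condition fails, the actuator signal can become
unbounded in finite time. Under additional assumptions, we also obtain bounded
inputs and a uniform safety margin. Two closed-form examples illustrate the
results.
\end{abstract}

\section{Introduction}\label{sec:intro}
Safety guarantees that require no model are attractive whenever the dynamics are
hard to identify. They still rest on structural assumptions, most commonly that
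the input acts directly on the derivative of the output. This is an
idealization, since a commanded velocity or force is reached only after some
lag. For a known plant, one can check whether the lag is short enough to be
neglected. A model-free design offers no such check, because the time scale of
the plant is unknown. This paper determines when a model-free barrier feedback
is safe for every size of the lag.

\subsubsection*{Related work}
\textit{Control barrier functions (CBFs)} describe a set of safe inputs, from
which a quadratic program (QP) selects one~\cite{ames}. Unmodeled input
dynamics are treated in~\cite{seiler} by means of a nominal model and integral
quadratic constraints. In~\cite{molnar}, a safe velocity is passed to a tracking
controller. Safety then follows if the tracking rate exceeds the rate in the CBF
condition and the initial tracking error is small relative to the barrier value.
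Lanza et al.~\cite{lanza} found CBF-based controls that involve no model at all,
namely the inputs $k\nabla_yb/b$, where $b$ is the barrier and $k$ is any number
in an interval $[\underline k,\bar k]$. Their result requires neither continuity
of $k$ in time nor symmetry of the input matrix. Its extension to higher
relative degree~\cite{lanza2} uses output derivatives.

\textit{Funnel control}~\cite{irs,survey} corresponds to a fixed $k$. A lag
raises the relative degree to two. Funnel controllers for this case use the
derivative of the error~\cite{hackl} or additional controller
states~\cite{bergerreis,schaa}. The closest result that we know for the unchanged
static controller is its robustness in the gap metric~\cite{gap}. It concerns
linear plants and requires the gap and the data to be sufficiently small.

\textit{Nonlinear oscillations} provide the main ideas behind our proofs. With a
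lag, the closed loop resembles a particle in a singular potential, as in the
potential field method~\cite{khatib}. Coffman and Ullrich~\cite{coffman} showed
that a positive continuous coefficient can make a superlinear oscillator escape
in finite time. Energies with a coefficient that is mollified at a variable
scale go back to~\cite{cds}. Acceleration by non-gradient forces is studied
in~\cite{berry}, and oblique reflections in a ball in~\cite{tabachnikov}. We
also adapt the classical Joachimsthal integral of billiards. No result of these
works is needed below.

\subsubsection*{Contribution}
We apply the feedback laws of~\cite{lanza} through a first-order actuator whose
state and time constants are unknown. Theorem~\ref{thm:safe} proves safety for
arbitrary lags and initial values. It assumes an integral condition on the
modulus of continuity of the gain, and that the input matrix, weighted by the
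actuator rates, is symmetric and depends on the output only through a scalar
factor. No derivative, filter or smallness condition is used. For constant input
matrices and a common lag, Theorems~\ref{thm:gain} and~\ref{thm:sym} show that
the integral condition and symmetry are both necessary. In this setting, the
minimally invasive safety filter of~\cite{lanza} is safe for all data exactly if
the input matrix is symmetric (Corollary~\ref{cor:iff}). If that matrix has a
non-real eigenvalue, some drift defeats every choice of the gain
(Proposition~\ref{prop:none}). General output-dependent input matrices are not
classified, but we show that pointwise symmetry does not suffice for them.

\medskip\noindent
\textbf{Nomenclature.}
The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and
$\|\cdot\|$. A real matrix $G$ is called positive definite if
$\langle\xi,G\xi\rangle>0$ for all $\xi\ne0$; symmetry is not implied. In the
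proofs, $c$ and $C$ are positive constants that may change from line to line,
and $C_\varepsilon$ may additionally depend on $\varepsilon$. We write
$X\asymp Y$ for $cY\le X\le CY$, and $O(Y)$ for a term of norm at most $CY$.
Differential relations hold almost everywhere.

\section{System class and control objective}\label{sec:class}
We first describe the plant with its actuator and then define safety.

\medskip\noindent
\textbf{System class.}
We consider the normal form used in~\cite{lanza}, preceded by a lag:
\begin{equation}\label{eq:sys}
\begin{aligned}
 \dot y&=f(y,\eta)+g(y,\eta)v, & y(0)&=y^0\in\R^m,\\
 \dot\eta&=q(y,\eta), & \eta(0)&=\eta^0\in\R^{n-m},\\
 \dot v&=\Lambda(u-v), & v(0)&=v^0\in\R^m .
\end{aligned}
\end{equation}
Here $u$ is the commanded input, $v$ is the actuator signal, and
$\Lambda=\operatorname{diag}(1/\tau_1,\dots,1/\tau_m)$ with $\tau_i>0$. Only $y$
is measured. The internal state $\eta$ may be absent. We speak of a
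\emph{common lag} if $\Lambda=I/\tau$.

\begin{ass}\label{ass}
The functions $f,g,q$ are continuously differentiable, and
\begin{enumerate}
\item[a)] $G(y,\eta):=g(y,\eta)\Lambda$ is positive definite for all $(y,\eta)$;
\item[b)] for every $c_0>0$ there is $\bar q>0$ such that
$\|\eta^0\|+\|\zeta\|_\infty\le c_0$, $\zeta\in L^\infty(\R_{\ge0};\R^m)$,
implies that the solution of $\dot\eta=q(\zeta,\eta)$, $\eta(0)=\eta^0$, is
global and bounded by $\bar q$.
\end{enumerate}
\end{ass}
For a common lag, these are the structural conditions of~\cite{lanza}.

\medskip\noindent
\textbf{Control objective.}
Throughout, the reference $y_r\in C^1(\R_{\ge0};\R^m)$ and the funnel boundary
$\psi\in C^1(\R_{\ge0};\R)$ are bounded with bounded derivatives, and
$\inf\psi>0$. The barrier and the safe set are
\[
 b(t,y)=\tfrac12\big(\psi(t)^2-\|y-y_r(t)\|^2\big),\qquad
 \mathcal C=\{b\ge0\},\qquad \operatorname{int}(\mathcal C)=\{b>0\}.
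\]
The feedback laws below are defined on $\operatorname{int}(\mathcal C)$. A
solution of the closed loop is therefore a Carath\'eodory solution on an
interval $[0,T)$ along which $b>0$.

\begin{defn}
A maximal solution \emph{escapes} if $T<\infty$. The closed loop is \emph{safe}
if no maximal solution escapes, for any $\eta^0$, $v^0$ and $y^0$ with
$b(0,y^0)>0$.
\end{defn}
In a safe closed loop, $\|y(t)-y_r(t)\|<\psi(t)$ holds for all $t\ge0$.

\section{Main results}\label{sec:main}
After recalling the model-free controls, we give sufficient conditions for
safety. We then show that they are necessary for constant input matrices and a
common lag.

\subsection{Model-free CBF-based controls}
For $0<\underline k\le\bar k$, the control set of~\cite{lanza} is
\begin{equation}\label{eq:U}
 \mathcal U(t,y)=\Big\{k\,\frac{\nabla_yb(t,y)}{b(t,y)}\ \Big|\
 k\in[\underline k,\bar k]\Big\},\qquad (t,y)\in\operatorname{int}(\mathcal C).
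\end{equation}
Without lag, every selection from $\mathcal U$ that is measurable in $t$ and
continuous in $y$ yields global solutions with bounded input and
$\inf b>0$~\cite[Cor.~1]{lanza}. We study feedback laws
\begin{equation}\label{eq:fb}
 u=k(t,y)\frac{\nabla_yb(t,y)}{b(t,y)}+\nu(t,y),
\end{equation}
where $k:\R\times\R^m\to[\underline k,\bar k]$ is uniformly continuous, and $\nu$
is bounded, measurable in $t$ and continuous in $y$. Maximal solutions exist by
Carath\'eodory's theorem.

For bounded measurable $u_r$, the \emph{minimally invasive filter}
\begin{equation}\label{eq:QP}
 u=\argmin_{\hat u\in\mathcal U(t,y)}\|\hat u-u_r(t)\|^2
\end{equation}
has the form~\eqref{eq:fb} with the constant gain $k=\underline k$. Indeed,
$\underline k\nabla_yb/b$ is the projection of $0$ onto the segment
$\mathcal U(t,y)$. Projections onto convex sets are nonexpansive, so
$\|\nu\|\le\|u_r\|$. The projection also depends continuously on the endpoints
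of the segment.

We measure the regularity of the gain on a logarithmic scale.

\begin{defn}\label{def:ell}
Let $\mathcal L$ be the set of nondecreasing functions
$\ell:[1,\infty)\to(0,\infty)$ for which $\ell(\sigma)/\sqrt\sigma$ is
nonincreasing and tends to zero. A gain $k$ is \emph{$\ell$-regular} if, for all
$\sigma\ge1$ and $\xi,\xi'\in\R\times\R^m$,
\[
 \|\xi-\xi'\|\le e^{-\sigma}\quad\Longrightarrow\quad
 |k(\xi)-k(\xi')|\le\ell(\sigma)/\sqrt\sigma .
\]
\end{defn}
The decisive condition will be
\begin{equation}\label{eq:test}
 \int_1^\infty\frac{\mathrm d\sigma}{\sigma\,\ell(\sigma)}=\infty .
\end{equation}
The modulus of continuity $C(\log(1/s))^{-\theta}$ with $0<\theta\le\frac12$
corresponds to $\ell(\sigma)=C\sigma^{1/2-\theta}$, which
satisfies~\eqref{eq:test} only for $\theta=\frac12$. Gains with a smaller
modulus, such as H\"older continuous ones, are $\ell$-regular with constant
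$\ell$. On a finer scale, $\ell(\sigma)=2+\log\sigma$ passes the test and
$\ell(\sigma)=(4+\log\sigma)^2$ does not.

Along a solution, we use the variables
\begin{equation}\label{eq:vars}
\begin{gathered}
 z=\frac{y-y_r}{\psi},\qquad \lambda=\frac{2}{1-\|z\|^2}\ge2,\qquad
 \sigma=1+\log\lambda,\\
 p=\psi\Lambda^{-1}v,\qquad A=\frac{G(y,\eta)}{\psi^2},\qquad
 a=\langle z,Ap\rangle .
\end{gathered}
\end{equation}
Thus $b=\psi^2/\lambda$ and $\nabla_yb/b=-\lambda z/\psi$. One may think of $z$
as a position in the unit ball, of $p$ as a momentum, and of $a$ as the outward
velocity.

\begin{lem}\label{lem}
Under Assumption~\ref{ass}, every solution of~\eqref{eq:sys},~\eqref{eq:fb}
satisfies
\begin{gather}
 \dot z=Ap+d,\quad \dot p=-k\lambda z+r,\quad \|d\|\le C,\quad
 \|r\|+\|\dot y\|+\|\dot A\|\le C(1+\|p\|),\label{eq:N}\\
 \dot\sigma=\lambda\big(a+\langle z,d\rangle\big),\qquad
 \dot a\le C(1+\|p\|^2)-c\lambda,\label{eq:a}
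\end{gather}
with constants independent of $y^0$ and $v^0$. If a maximal solution escapes,
then $\inf b=0$ along it, and $u$ and $v$ are unbounded.
\end{lem}
\begin{proof}
The output is bounded since $b>0$, and $\eta$ is bounded by
Assumption~\ref{ass}b). Hence $f,g,q$ and their partial derivatives are bounded
along the solution, and $A$ is uniformly positive definite. This
gives~\eqref{eq:N} with
\[
 d=(f-\dot y_r-\dot\psi z)/\psi,\qquad r=(\dot\psi/\psi)p-\Lambda p+\psi\nu .
\]
The first relation in~\eqref{eq:a} follows from
$\dot\lambda=\lambda^2\langle z,\dot z\rangle$. The second follows from
\[
 \dot a=\langle\dot z,Ap\rangle+\langle z,\dot Ap+Ar\rangle
 -k\lambda\langle z,Az\rangle\qquad\text{and}\qquad\lambda\|z\|^2=\lambda-2 .
\]
Let $T<\infty$. If $\lambda$ were bounded, then $u$ and $v$ would be bounded and
the solution could be extended. So $\lambda$ and $u$ are unbounded, and
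$\inf b=0$. If $v$ were bounded, then~\eqref{eq:a} would give
$\int_0^T\lambda\,\mathrm dt<\infty$ and $|\dot\sigma|\le C\lambda$, so that
$\lambda$ would be bounded.
\end{proof}

\subsection{Safety for every lag}

\begin{thm}\label{thm:safe}
Let Assumption~\ref{ass} hold with $G(y,\eta)=\gamma(y,\eta)S(\eta)$, where
$\gamma>0$ is scalar, $S$ is symmetric, and both are continuously
differentiable. Let $k$ be $\ell$-regular for some $\ell\in\mathcal L$
satisfying~\eqref{eq:test}. Then the closed loop~\eqref{eq:sys},~\eqref{eq:fb}
is safe.
\end{thm}
The condition on $G$ always holds for $m=1$.

\begin{proof}
Fix a maximal solution and set $\chi=|a|/\sqrt\sigma$.

\emph{Step 1: An energy with mollified gain.}
For $s\ge1$, let $k_s$ be the convolution of $k$ with a standard mollifier on
$\R\times\R^m$ of radius $e^{-(s+2)/3}$. Since
$\max\{1,s/3\}\le(s+2)/3\le s$, we have
\[
 \underline k\le k_s\le\bar k,\qquad |k_s-k|\le\sqrt3\,\ell(s)/\sqrt s,\qquad
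 \|\nabla k_s\|\le Ce^{s/3}.
\]
Put $\vartheta=\psi^2/\gamma$, so that $S=\vartheta A$, and define
\[
 P(t,y,\sigma)=\int_1^\sigma k_s(t,y)\,\mathrm ds,\qquad
 E=\tfrac12\langle p,Sp\rangle+\vartheta P .
\]
Then $E\asymp\|p\|^2+\sigma$ and $P+\|\nabla_{(t,y)}P\|\le C\lambda^{1/3}$. By
symmetry of $S$, the term $-k\lambda z$ in $\dot p$ contributes
$-k\lambda\vartheta a$ to $\dot E$. Therefore
\begin{equation}\label{eq:Edot}
 \dot E=\vartheta\lambda\big((k_\sigma-k)a+k_\sigma\langle z,d\rangle\big)
 +\langle Sp,r\rangle+\tfrac12\langle p,\dot Sp\rangle
 +O\big(\lambda^{1/3}(1+\|p\|)\big),
\end{equation}
where the last term collects
$\dot\vartheta P+\vartheta(\partial_tP+\langle\nabla_yP,\dot y\rangle)$. As $S$
depends only on $\eta$, its time derivative is bounded. With $\ell\ge\ell(1)>0$,
we obtain
\begin{equation}\label{eq:E}
 \dot E\le C\ell(\sigma)\,\lambda(1+\chi)+CE .
\end{equation}

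\emph{Step 2: A bound for the integral of $\lambda(1+\chi)$.}
For a constant $N\ge2$, let
\[
 \Theta=Na-\frac{a\sqrt\sigma}{\sqrt{a^2+\sigma}} .
\]
Then $|\Theta|\le N|a|\le C\sqrt E$, and
\[
 \partial_a\Theta=N-\frac{\sigma^{3/2}}{(a^2+\sigma)^{3/2}}\in[N-1,N],\qquad
 \partial_\sigma\Theta=-\frac{a^3}{2\sqrt\sigma\,(a^2+\sigma)^{3/2}} .
\]
In particular, $|\partial_\sigma\Theta|\le\frac12$. Distinguishing $\chi\le1$ and
$\chi\ge1$, we also find
\[
 a\,\partial_\sigma\Theta=-\frac{\chi^4}{2(1+\chi^2)^{3/2}}\le\frac{1-\chi}{6}.
\]
Inserting~\eqref{eq:a} yields, with constants independent of $N$,
\[
 \dot\Theta\le NC(1+\|p\|^2)-(N-1)c\lambda+C\lambda+\tfrac16\lambda(1-\chi).
\]
We fix $N$ so large that
\begin{equation}\label{eq:Theta}
 \dot\Theta\le C(1+\|p\|^2)-\tfrac16\lambda(1+\chi).
\end{equation}

\emph{Step 3: The time needed to double the energy.}
Suppose that $T<\infty$. By Lemma~\ref{lem}, $E$ is unbounded. For large $j$,
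let $t_j$ be the first time with $E=2^j$. On $[t_j,t_{j+1}]$ we have
$E\le2^{j+1}$ and $\sigma\le2^{j+j_0}$ for a fixed integer $j_0$.
Integration of~\eqref{eq:E} and~\eqref{eq:Theta} gives
\[
 2^j\le C\,\ell(2^{j+j_0})\big(2^{j/2}+2^j(t_{j+1}-t_j)\big).
\]
Since $\ell(\sigma)/\sqrt\sigma\to0$, it follows that
$t_{j+1}-t_j\ge c/\ell(2^{j+j_0})$ for large $j$. By~\eqref{eq:test} and
monotonicity of $\ell$, the sum of these lower bounds diverges. This contradicts
$T<\infty$.
\end{proof}

Theorem~\ref{thm:safe} allows the input to grow as $t\to\infty$. The next result
excludes this. Its restriction on the lag involves only the slope of the drift,
and not the size of the drift, the funnel, the gain or the initial values.

\begin{cor}\label{cor:bounded}
Let Assumption~\ref{ass} hold with $\Lambda=I/\tau$ and a constant symmetric
$g$. Let $k$ be uniformly H\"older continuous, and let $\dot y_r$ and $\dot\psi$
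be Lipschitz continuous. Suppose that, for some $\beta<1/\tau$,
\[
 \langle\xi,\partial_yf(y,\eta)\,g\xi\rangle\le\beta\langle\xi,g\xi\rangle
 \qquad\text{for all }\xi,y,\eta .
\]
Then every maximal solution of~\eqref{eq:sys},~\eqref{eq:fb} is global, $u$ and
$v$ are bounded, and $\inf_{t\ge0}b(t,y(t))>0$.
\end{cor}
\begin{proof}
Solutions are global by Theorem~\ref{thm:safe}. With $e=y-y_r$, we replace the
momentum in~\eqref{eq:vars} by $p=G^{-1}(\psi\dot e-\dot\psi e)$. Differentiation
of~\eqref{eq:sys} gives $\ddot e=(\partial_yf-I/\tau)\dot e+Gu+O(1)$.
Hence~\eqref{eq:N} holds with
\[
 d=0,\qquad r=G^{-1}(\partial_yf-I/\tau)Gp+O(1).
\]
The relations~\eqref{eq:a},~\eqref{eq:Edot} and~\eqref{eq:Theta} were derived
from~\eqref{eq:N}, so they remain valid, with $S=G$ and $\gamma=1$. By
hypothesis, $\langle Sp,r\rangle\le-c\|p\|^2+C$. H\"older continuity implies
that $\sqrt\sigma\,\|k_\sigma-k\|_\infty\to0$ as $\sigma\to\infty$.
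Thus~\eqref{eq:Edot} yields, for every $\varepsilon>0$,
\[
 \dot E\le-c\|p\|^2+\varepsilon\big(\lambda(1+\chi)+\|p\|^2\big)+C_\varepsilon .
\]
By~\eqref{eq:Theta}, the function $W=E+12\varepsilon\Theta$ satisfies
$\dot W\le-(c-C\varepsilon)\|p\|^2-\varepsilon\lambda+C_\varepsilon$. Fix
$\varepsilon$ with $c-C\varepsilon>0$. Since $E\le C(\|p\|^2+\lambda)$ and
$|\Theta|\le C\sqrt E$, we get $\dot W\le-cW+C$. So $W$, $E$, $p$ and $\lambda$
are bounded, which proves the assertions.
\end{proof}

\subsection{Necessity of the conditions}
We begin with the gain. If it is raised near the boundary and lowered near the
center of the funnel, it feeds energy into the loop.

\begin{thm}\label{thm:gain}
Let $g$ be constant, symmetric and positive definite, $\Lambda=I/\tau$, $y_r=0$,
$\psi=1$, $\nu=0$ and $\underline k<\bar k$. Suppose that $\ell\in\mathcal L$
violates~\eqref{eq:test}. Then there are a constant drift $f$ and an
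$\ell$-regular gain $k=k(t)$ such that the solution
of~\eqref{eq:sys},~\eqref{eq:fb} with $y^0=v^0=0$ escapes.
\end{thm}
\begin{proof}
Solutions are unique for gains $k=k(t)$. Taking $f$ along an eigenvector of $g$,
we may therefore assume $m=1$. With $B(y)=-\log(1-y^2)$, the closed loop is
\begin{equation}\label{eq:scalar}
 \tau\ddot y=f-\dot y-gkB'(y),\qquad y(0)=0,\quad\dot y(0)=f .
\end{equation}
For piecewise linear $k$, the energy $E=\frac{\tau}{2g}\dot y^2+kB(y)$ satisfies
\begin{equation}\label{eq:pump}
 \dot E=\dot y(f-\dot y)/g+\dot kB(y).
\end{equation}
We take $f$ large. All constants below are independent of $f$ and of the
index~$j$.

\emph{Step 1: One cycle.}
Suppose that, at a time $t_j$, we have $k=\underline k$, $B\le1$ and
$E_j:=E(t_j)\ge E(0)$. This holds for $t_0=0$. Put
\[
 \sigma_j=E_j/(2\bar k),\qquad\delta_j=\ell(\sigma_j)/\sqrt{\sigma_j}.
\]
For large $f$, the number $\sigma_j$ is large and
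$\delta_j\le\bar k-\underline k$. We hold $k$ until $B=\sigma_j/2$, and then raise
it linearly by $\delta_j$ in time $e^{-\sigma_j}$. Next we hold it until $y=0$,
and then lower it linearly to $\underline k$ in time $e^{-\sigma_j}$. The cycle
ends at this time $t_{j+1}$.

As long as $E_j/2\le E\le2E_j$, we have $|f|+|\dot y|\le C\sqrt{\sigma_j}$, and
the following facts hold.
\begin{itemize}
\item Where $B\le\sigma_j/2$, we have $kB\le E_j/4$ and hence
$|\dot y|\ge c\sqrt{\sigma_j}$. This region is traversed monotonically in time at
most $C/\sqrt{\sigma_j}$.
\item Where $B\ge\sigma_j/2$, equation~\eqref{eq:scalar} gives
$-\operatorname{sgn}(y)\,\ddot y\ge ce^{\sigma_j/2}$. This region is left,
towards the center, within time $C/\sqrt{\sigma_j}$.
\item During a ramp, $y^2$ changes by at most
$C\sqrt{\sigma_j}e^{-\sigma_j}\le e^{-\sigma_j/2}$. So $B\ge\sigma_j/2-1$ on the
rising ramp and $B\le1$ on the falling ramp.
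\end{itemize}
Thus the cycle takes time at most $C/\sqrt{\sigma_j}$. By~\eqref{eq:pump}, the
energy changes during this time by at most
$C\sqrt{\sigma_j}+C\delta_j\sigma_j$, which is less than $E_j/2$ for large $f$.
Hence the assumed bounds on $E$ persist, and the cycle is completed.

\emph{Step 2: Summation.}
Failure of~\eqref{eq:test} implies $\ell(\sigma)\to\infty$. For large $f$, we
thus obtain from~\eqref{eq:pump} that
\[
 E_{j+1}-E_j\ge\delta_j(\sigma_j/2-2)-C\sqrt{\sigma_j}
 \ge\tfrac14\ell(\sigma_j)\sqrt{\sigma_j}.
\]
So the cycle can be repeated indefinitely, and $\sigma_j\to\infty$. Since
$\sigma_{j+1}\le2\sigma_j$ and $\ell(2\sigma)\le\sqrt2\,\ell(\sigma)$,
\[
 t_{j+1}-t_j\le\frac{C}{\sqrt{\sigma_j}}
 \le C\,\frac{\sigma_{j+1}-\sigma_j}{\sigma_j\ell(\sigma_j)}
 \le C\int_{\sigma_j}^{\sigma_{j+1}}\frac{\mathrm d\sigma}{\sigma\ell(\sigma)} .
\]
Therefore $T=\lim t_j$ is finite, and the solution escapes at $T$.

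\emph{Step 3: Regularity of the gain.}
Set $k=\underline k$ outside $[0,T)$. Then $k-\underline k$ is the supremum of the
trapezoidal pulses of the individual cycles. Over a time span $e^{-\sigma}$,
$\sigma\ge1$, the $j$th pulse changes by at most
$\delta_j\min\{1,e^{\sigma_j-\sigma}\}$. This is at most
$\ell(\sigma)/\sqrt\sigma$, because $\ell(\sigma)/\sqrt\sigma$ is nonincreasing
and $e^\sigma\ell(\sigma)/\sqrt\sigma$ is nondecreasing. The bound passes to the
supremum.
\end{proof}

A nonsymmetric input matrix causes a different instability, which occurs even
for a constant gain. The output slides around the boundary of the funnel, and
the input that holds it inside also accelerates it along the boundary.

\begin{thm}\label{thm:sym}
Let Assumption~\ref{ass} hold with a constant, nonsymmetric $G=g\Lambda$, and
consider any feedback~\eqref{eq:fb}.
\begin{enumerate}
\item[(i)] Let $m=2$. For all $f,q,y_r,\psi$ and $\eta^0$, there is a nonempty
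open set of initial values $(y^0,v^0)$ with $b(0,y^0)>0$ from which every
maximal solution escapes.
\item[(ii)] Let $m\ge2$, $\Lambda=I/\tau$ and $y_r=0$, and let the feedback take
values in $\mathcal U$. There are a constant drift $f$ and a point $y^0$ with
$b(0,y^0)>0$ such that every maximal solution starting at $y^0$ with $v^0=0$
escapes.
\end{enumerate}
\end{thm}
\begin{proof}
\emph{Step 1: Reduction to a planar system.}
We show that, in both cases, the solution satisfies equations in a plane of the
form
\begin{equation}\label{eq:planar}
 \dot z=w+d,\quad\dot w=-\kappa\lambda Gz+r,\quad\|d\|\le C,\quad
 \|r\|+\|\dot y\|\le C(\|w\|+V),
\end{equation}
where $\kappa=k/\psi^2$. The vector $w(0)$ can be chosen freely, we assume
$V:=\|w(0)\|\ge1$, and $C$ is independent of $z(0)$ and $w(0)$. In case~(i), this
follows from Lemma~\ref{lem} with $w=Ap=gv/\psi$.

In case~(ii), $G$ has an invariant plane $\Pi$ on which it is not symmetric.
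Otherwise, $G$ would have no non-real eigenvalue and no Jordan chain of length
two, and eigenvectors for distinct eigenvalues would be orthogonal. Then $G$
would be symmetric. Choose $f,y^0\in\Pi$. Along a solution, $u$ is a locally
bounded scalar multiple of $y$. So $(y,v)$ solves a linear inhomogeneous equation
that leaves $\Pi\times\Pi$ invariant. For $w=\dot y/\psi$, we have
$w(0)=f/\psi(0)$ and obtain~\eqref{eq:planar} in $\Pi$ with
\[
 d=-\frac{\dot\psi}{\psi}z,\qquad
 r=-\Big(\frac{\dot\psi}{\psi}+\frac1\tau\Big)w+\frac{f}{\tau\psi}
 +\frac{G\nu}{\psi}.
\]

In the plane, write $G=S-\alpha J$, where $S$ is symmetric positive definite,
$\alpha>0$, and $J$ is one of the two rotations by a right angle. For
$\varepsilon>0$, let $\tilde k$ be a mollification of $k$ with
$|\tilde k-k|\le\varepsilon$ and $\|\nabla\tilde k\|\le C_\varepsilon$, and set
$\tilde\kappa=\tilde k/\psi^2$. For $z\ne0$, define
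\begin{gather*}
 a=\langle z,w\rangle,\qquad\Omega=\langle Jz,w\rangle,\qquad
 h=\langle z,Sz\rangle,\qquad L=\langle Jz,G^{-1}w\rangle,\\
 M=\frac{L}{\sqrt h},\qquad
 H=\frac{a^2}{2}+\frac{\|w\|^2}{\lambda}+\tilde\kappa h\log\lambda .
\end{gather*}
We will choose initial values with $M(0)>cV$ and show that the conditions
\begin{equation}\label{eq:cone}
 M\ge M(0)/2,\qquad H\le\rho^2M^2
\end{equation}
persist for a small $\rho>0$. Steps~2 and~3 concern an interval $[0,t]$ on
which~\eqref{eq:cone} holds.

\emph{Step 2: Growth of $M$.}
Since $M\le C\|w\|$, condition~\eqref{eq:cone} gives $|a|\le C\rho\|w\|$ and
$1/\lambda\le C\rho^2$. From $\|z\|^2w=az+\Omega Jz$ we get
\[
 \|z\|^2\|w\|^2=a^2+\Omega^2,\qquad
 \|z\|^2L=\Omega\langle Jz,G^{-1}Jz\rangle+a\langle Jz,G^{-1}z\rangle .
\]
The matrix $G^{-1}$ is positive definite, and $L>0$. We can thus fix $\rho$,
depending only on $G$, such that
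\begin{equation}\label{eq:comp}
 \|z\|\ge\tfrac12,\qquad\Omega\asymp L\asymp M\asymp\|w\|,\qquad
 |a|\le\alpha L/2 .
\end{equation}
Moreover, $V\le CM$. The singular term in $\dot w$ does not contribute to
$\dot L$, because $\langle Jz,z\rangle=0$. Using the planar identity
$hw-\langle w,Sz\rangle z=\Omega JSz$ and the relation
$a=\langle Sz,G^{-1}w\rangle+\alpha L$, we calculate
\begin{align*}
 h^{3/2}\dot M=h\dot L-\tfrac12L\dot h
 &=\big\langle J(hw-\langle w,Sz\rangle z),G^{-1}w\big\rangle+O(M)\\
 &=\Omega(\alpha L-a)+O(M).
\end{align*}
For large $V$, it follows from~\eqref{eq:comp} that
\begin{equation}\label{eq:Ric}
 cM^2\le\dot M\le CM^2 .
\end{equation}

\emph{Step 3: Growth of $H$.}
We have $\dot a=\|w\|^2-\kappa\lambda h+O(M)$ and
$\ddt\lambda^{-1}=-a-\langle z,d\rangle$. The terms $\pm a\|w\|^2$ in $\dot H$
cancel, so that
\begin{align*}
 \dot H&=(\tilde\kappa-\kappa)\lambda ha+\tilde\kappa\lambda h\langle z,d\rangle
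 +\ddt(\tilde\kappa h)\log\lambda+O(M^2)\\
 &\le C\varepsilon\lambda M+C\lambda+C_\varepsilon M\log\lambda+CM^2
 \le C\varepsilon(\lambda M+M^3).
\end{align*}
The last inequality holds if $V$ is large depending on $\varepsilon$, since
$C_\varepsilon\log\lambda-\varepsilon\lambda$ is bounded above. Furthermore,
$\ddt(aM)\le CM^3-c\lambda M$, and~\eqref{eq:Ric} gives $M^3\le C\ddt M^2$. As
$M$ increases and $|a|\le CM$, these inequalities imply
$\int_0^t(\lambda M+M^3)\,\mathrm ds\le CM(t)^2$. Hence
\begin{equation}\label{eq:H}
 H(t)\le H(0)+C\varepsilon M(t)^2 ,
\end{equation}
where $C$ is independent of $\varepsilon$, $V$ and $z(0)$.

\emph{Step 4: Initial values.}
Fix $\varepsilon$ such that $C\varepsilon\le\rho^2/4$ in~\eqref{eq:H}. For
$w(0)=VJz(0)/\|z(0)\|$, we have $a(0)=0$ and $M(0)>cV$, with $c$ depending only on
$G$. In addition,
\[
 H(0)\le V^2/\lambda(0)+C\log\lambda(0).
\]
Choosing first $\|z(0)\|$ close to one and then $V$ large, we achieve
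$H(0)<\rho^2M(0)^2/2$. These strict inequalities also hold for nearby initial
values. By~\eqref{eq:Ric} and~\eqref{eq:H}, condition~\eqref{eq:cone} on $[0,t]$
implies $M(t)\ge M(0)$ and $H(t)\le\frac34\rho^2M(t)^2$. By
continuity,~\eqref{eq:cone} holds on all of $[0,T)$. Now~\eqref{eq:Ric} yields
$T\le C/V$.
\end{proof}

Together, the three theorems give the announced characterization.

\begin{cor}\label{cor:iff}
Let $g$ be constant and positive definite, $\Lambda=I/\tau$ with any $\tau>0$,
and $\underline k<\bar k$. Call a feedback design \emph{always safe} if the
closed loop is safe for all $y_r,\psi$ and all $f,q$ satisfying
Assumption~\ref{ass}.
\begin{enumerate}
\item[(i)] Let $\ell\in\mathcal L$. The feedback $u=k\nabla_yb/b$ is always safe
for every $\ell$-regular gain $k$ if and only if $g=g^\top$ and~\eqref{eq:test}
holds.
\item[(ii)] Let $u_r$ be bounded and measurable. The filter~\eqref{eq:QP} is
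always safe if and only if $g=g^\top$.
\end{enumerate}
\end{cor}
\begin{proof}
Sufficiency follows from Theorem~\ref{thm:safe}. Symmetry is necessary by
Theorem~\ref{thm:sym}(ii). For symmetric $g$, condition~\eqref{eq:test} is
necessary in~(i) by Theorem~\ref{thm:gain}.
\end{proof}

Theorem~\ref{thm:sym} does not cover discontinuous or unbounded gains. If $g$ has
a non-real eigenvalue, these fail as well, even when they are chosen with full
knowledge of the system.

\begin{prop}\label{prop:none}
Let $g$ be constant with a non-real eigenvalue, $\Lambda=I/\tau$, $y_r=0$, and
let $\psi$ be constant. There are a constant drift $f$, a point $y^0$ with
$\|y^0\|<\psi$, and $T^*<\infty$ with the following property. For every
integrable $\kappa:[0,T^*]\to\R$, the solution of~\eqref{eq:sys} with
$u=-\kappa(t)y$ and $v^0=0$ leaves $\mathcal C$ on $[0,T^*]$.
\end{prop}
\begin{proof}
Choose $\xi\in\mathbb C^m$ with $\xi^\top g=\varrho e^{i\theta}\xi^\top$,
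$\varrho>0$ and $\sin\theta<0$, normalized by $\max_{\|y\|=1}|\xi^\top y|=1$. Put
$\zeta=\xi^\top y$ and $\varphi=\xi^\top f$. Then
$\tau\ddot\zeta=\varphi-\dot\zeta-\kappa\varrho e^{i\theta}\zeta$ and
$\dot\zeta(0)=\varphi$. The gain drops out of the derivative of
$Q=\operatorname{Im}(e^{-i\theta}\bar\zeta\dot\zeta)$. While $\|y\|\le\psi$, we
have
\begin{equation}\label{eq:Q}
 \dot Q=|\sin\theta|\,|\dot\zeta|^2
 +\frac{\operatorname{Im}(e^{-i\theta}\bar\zeta\varphi)-Q}{\tau}
 \ge\frac{|\sin\theta|}{\psi^2}Q^2-\frac{Q+\psi|\varphi|}{\tau}.
\end{equation}
The right-hand side is positive at $Q=\psi|\varphi|$ if
\begin{equation}\label{eq:thr}
 \tau\,|\varphi|\,|\sin\theta|>2\psi .
\end{equation}
Since $y\mapsto\xi^\top y$ maps $\R^m$ onto $\mathbb C$, any value of $\varphi$
can be realized. Choose $|\varphi|$ according to~\eqref{eq:thr}, then $y^0$ with
$|\zeta(0)|$ close to $\psi$, and then the argument of $\varphi$ such that
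$Q(0)=|\zeta(0)||\varphi|$. In this way, $Q(0)$ exceeds the positive root of the
quadratic in~\eqref{eq:Q}. The corresponding Riccati equation blows up at a
finite time $T^*$ that does not depend on $\kappa$. The closed loop is linear and
has a solution on $[0,T^*]$, so $\|y\|\le\psi$ cannot hold throughout.
\end{proof}

\section{Discussion}\label{sec:disc}
We first draw conclusions for the QP implementation and then compare with linear
feedback and with existing robustness results.

\subsection{Optimization-based implementation}
Without lag, safety does not depend on the cost that selects a feedback policy
from $\mathcal U$. With lag it does, since the gain of Theorem~\ref{thm:gain} is
selected by the quadratic cost $\|u-k(t)\nabla_yb/b\|^2$. A narrower interval
$[\underline k,\bar k]$ does not remove the problem unless it is a single point.
For the systems in Theorem~\ref{thm:safe}, there are two simple remedies. One is
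the cost in~\eqref{eq:QP} with a bounded desired input. The other is a limit on
the rate $|\dot k|$. Any finite limit suffices, so the design remains
model-free.

\subsection{Comparison with linear feedback}
The escape in Theorem~\ref{thm:sym} cannot be detected by freezing the gain. The
matrix $g=\left[\begin{smallmatrix}1&1\\0&2\end{smallmatrix}\right]$ is positive
definite. With a constant drift, a common lag and $u=-\kappa y$, the
characteristic polynomial is $(\tau s^2+s+\kappa)(\tau s^2+s+2\kappa)$. It is
Hurwitz for all $\kappa,\tau>0$, and yet the barrier feedback admits escaping
solutions.

Symmetry can also be destroyed by the actuators. For
$g=\left[\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right]$ and
$\tau_1<\tau_2\le2\tau_1$, the matrix $g\Lambda$ is positive definite and
nonsymmetric. Theorem~\ref{thm:sym}(i) thus applies to an arbitrarily small
mismatch of the time constants.

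\subsection{Robustness and boundedness}
Our negative results use a large drift or a large initial actuator signal, with
a size that depends on the lag. They are therefore consistent with local
robustness results such as~\cite{gap}. They show that no positive lag is
negligible for the entire class of systems and controls in~\cite{lanza}. If the
feedback may be changed, the dynamic controller in~\cite{schaa} handles constant
nonsymmetric input matrices at a known relative degree.

The threshold $1/\tau$ in Corollary~\ref{cor:bounded} cannot be increased. Let
$m=g=\psi=1$, $y_r=0$, $\nu=0$, $f(y)=\beta y$ with $\tau\beta>1$, and let $k$ be
constant. The function $W=\frac\tau2\dot y^2-\frac\beta2y^2-k\log(1-y^2)$
satisfies $\dot W=(\tau\beta-1)\dot y^2$. By LaSalle's principle, a solution with
bounded input approaches one of the at most three equilibria. Hence the input is
unbounded whenever $W(0)$ exceeds the values of $W$ at these points, although the
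closed loop is safe by Theorem~\ref{thm:safe}.

\section{Examples}\label{sec:ex}
Both examples can be verified in closed form.

\textit{Surface vessel:}
The kinematic model simulated in~\cite{lanza} has the output $y=(p_x,p_y,\phi)$
and the input matrix $\operatorname{diag}(R(\phi),1)$, where $R(\phi)$ is the
rotation by the heading $\phi$. We add a common lag, replace the drift by a
uniform current $f=(f_1,f_2,0)$, and take a constant $\psi$ and the constant
reference $(0,0,\phi_r)$. Let $\phi(0)=\phi_r$ and $v^0=0$. For any input
$u=-\kappa(t)(y-y_r)$, the heading stays at $\phi_r$. The proof of
Proposition~\ref{prop:none} applies to $\zeta=p_x\pm ip_y$ with
$|\sin\theta|=|\sin\phi_r|$. Here $\zeta(0)$ can have any argument, so the
direction of the current is irrelevant. Thus, if
\[
 \tau\,\|f\|\,|\sin\phi_r|>2\psi ,
\]
there is an initial position in the funnel from which no selection from
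$\mathcal U$ gives a global safe solution. The saturated controls
$k\nabla_yb/\max\{b,\delta\}$ of~\cite{lanza} then let the vessel leave
$\mathcal C$, for all values of $\delta$, $\underline k$ and $\bar k$.
In~\cite{lanza}, the drift has norm one and the funnel radius tends to $0.2$. For
these values and $\phi_r=1$, the inequality holds for $\tau\ge0.48$.

\textit{A symmetric output-dependent input matrix:}
Let $m=2$, $\Lambda=I$, $k=\psi=1$, $y_r=0$ and $\nu=0$. Let $J$ be a rotation by
a right angle and $f(y)=-(1-\|y\|^2)y$. For $\|y\|^2\ge3/4$, let $g(y)$ have the
matrix
\[
 \begin{bmatrix}\|y\|^2&1\\1&2\end{bmatrix}
 \qquad\text{in the orthonormal basis }\ \frac{y}{\|y\|},\ \frac{Jy}{\|y\|}.
\]
This matrix is positive definite for $\|y\|^2>1/2$. Interpolating with the
identity, we extend $g$ to a smooth symmetric positive definite function on
$\R^2$. Let $Y$ solve
\[
 \dot Y=\sqrt{1+\|Y\|^2}\,(I+J)Y-Y,\qquad\|Y(0)\|^2\ge3 .
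\]
Then $\ddt\|Y\|=(\sqrt{1+\|Y\|^2}-1)\|Y\|$, so $\|Y\|$ increases to infinity in
finite time. Set $y=Y/\sqrt{1+\|Y\|^2}$ and $v=(J-I)Y$. Using $(J-I)(I+J)=-2I$,
we find
\begin{align*}
 \dot y&=(1-\|y\|^2)(Y-y)+JY=f(y)+g(y)v,\\
 \dot v&=-2\sqrt{1+\|Y\|^2}\,Y-v=\nabla_yb/b-v .
\end{align*}
Thus $(y,v)$ is an escaping solution. The factorization of $G$ in
Theorem~\ref{thm:safe} can therefore not be replaced by pointwise symmetry.

\section{Conclusion}
We have studied model-free CBF-based controls that act through an unknown
first-order lag. For a constant positive definite input matrix and a common lag,
all $\ell$-regular gains are safe for all data exactly if the matrix is symmetric
and the integral test~\eqref{eq:test} holds. Neither condition is needed without
lag, and neither depends on its size. The sufficiency part extends to symmetric
input matrices that depend on the internal state and, through a scalar factor,
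on the output. A classification of all output-dependent input matrices remains
open, as do the necessity of symmetry for unequal lags in three or more channels
and the case of higher-order actuators.

\begin{thebibliography}{99}

\bibitem{ames}
A.~D. Ames, S.~Coogan, M.~Egerstedt, G.~Notomista, K.~Sreenath, and P.~Tabuada,
``Control barrier functions: Theory and applications,'' in \emph{Proc. 18th
European Control Conf.}, 2019, pp.~3420--3431.

\bibitem{seiler}
P.~Seiler, M.~Jankovic, and E.~Hellstrom, ``Control barrier functions with
unmodeled input dynamics using integral quadratic constraints,'' \emph{IEEE
Control Systems Letters}, vol.~6, 2022.

\bibitem{molnar}
T.~G. Molnar, R.~K. Cosner, A.~W. Singletary, W.~Ubellacker, and A.~D. Ames,
``Model-free safety-critical control for robotic systems,'' \emph{IEEE Robotics
and Automation Letters}, vol.~7, no.~2, pp.~944--951, 2022.

\bibitem{lanza}
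L.~Lanza, J.~K\"ohler, D.~Dennst\"adt, T.~Berger, and K.~Worthmann, ``A
model-free approach to control barrier functions using funnel control,''
arXiv:2505.17887, 2025.

\bibitem{lanza2}
L.~Lanza, J.~K\"ohler, D.~Dennst\"adt, T.~Berger, and K.~Worthmann, ``A
model-free approach to control barrier functions for higher-order systems,''
arXiv:2606.04790, 2026.

\bibitem{irs}
A.~Ilchmann, E.~P. Ryan, and C.~J. Sangwin, ``Tracking with prescribed transient
behaviour,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~7, pp.~471--493, 2002.

\bibitem{survey}
T.~Berger, A.~Ilchmann, and E.~P. Ryan, ``Funnel control -- a survey,''
arXiv:2310.03449, 2023.

\bibitem{hackl}
C.~M. Hackl, N.~Hopfe, A.~Ilchmann, M.~Mueller, and S.~Trenn, ``Funnel control
for systems with relative degree two,'' \emph{SIAM J. Control Optim.}, vol.~51,
no.~2, pp.~965--995, 2013.

\bibitem{bergerreis}
T.~Berger and T.~Reis, ``Funnel control via funnel pre-compensator for minimum
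phase systems with relative degree two,'' \emph{IEEE Trans. Automat. Control},
vol.~63, 2018.

\bibitem{schaa}
J.~Schaa and T.~Berger, ``Funnel control with input filter for nonlinear systems
of higher relative degree,'' arXiv:2605.19777, 2026.

\bibitem{gap}
A.~Ilchmann and M.~Mueller, ``Robustness of funnel control in the gap metric,''
\emph{SIAM J. Control Optim.}, vol.~48, 2010.

\bibitem{khatib}
O.~Khatib, ``Real-time obstacle avoidance for manipulators and mobile robots,''
\emph{Int. J. Robotics Research}, vol.~5, no.~1, pp.~90--98, 1986.

\bibitem{coffman}
C.~V. Coffman and D.~F. Ullrich, ``On the continuation of solutions of a certain
non-linear differential equation,'' \emph{Monatsh. Math.}, vol.~71,
pp.~385--392, 1967.

\bibitem{cds}
F.~Colombini, E.~De~Giorgi, and S.~Spagnolo, ``Sur les \'equations hyperboliques
avec des coefficients qui ne d\'ependent que du temps,'' \emph{Ann. Scuola Norm.
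Sup. Pisa Cl. Sci.}, vol.~6, pp.~511--559, 1979.

\bibitem{berry}
M.~V. Berry and P.~Shukla, ``Classical dynamics with curl forces, and motion
driven by time-dependent flux,'' \emph{J. Phys. A}, vol.~45, 305201, 2012.

\bibitem{tabachnikov}
S.~Tabachnikov, ``Exact transverse line fields and projective billiards in a
ball,'' \emph{Geom. Funct. Anal.}, vol.~7, pp.~594--608, 1997.

\end{thebibliography}
\end{document}
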